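\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\numberwithin{thm}{section}
\renewcommand{\phi}{\varphi}
\newcommand{\argmin}{\operatorname*{arg\,min}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\bDelta}{\boldsymbol{\Delta}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Element-wise error of the group fused lasso and nearly minimax\\ change point detection in high dimension}
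\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the group fused lasso for a piecewise constant signal with values in $\reals^p$. First, we bound its element-wise error for every dimension and every regularization parameter $\lambda$. The bound has the order $1/\lambda$ conjectured by Zhang (2019), and the term that depends on the distance to the nearest change point is free of $p$. Second, in high dimension we determine the error away from the change points up to a relative error of order $\sqrt{\log n/p}$. As a consequence, comparing two fitted values detects a jump of size $H$ between segments of length $W$ when $H^2W$ exceeds $\sigma^2\sqrt p$, up to logarithmic factors. This is the minimax detection threshold. Jumps of this size are far smaller than the estimation error, so no argument based on upper bounds for the error alone can reach it.
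\end{abstract}

\section{Introduction}
Many change point problems involve a large number of sequences that change at the same locations, such as copy number profiles of different patients. The group fused lasso \cite{BV} is the standard convex method for such data. It is used in the expectation that pooling many sequences makes the shared change points easier to find.

The amount that can be gained by pooling is known. Consider $p$ sequences, a jump of Euclidean size $H$, segments of length $W$, and noise level $\sigma$. Estimating the levels to accuracy $H$ requires $H^2W\gtrsim\sigma^2p$. Detecting the jump requires only $H^2W\gtrsim\sigma^2\sqrt p$, up to logarithms \cite{EH,LGS,PCV}. The procedures known to reach this threshold are purpose-built quadratic tests. The guarantees for total variation methods in \cite{Lin,Zhang} instead show that the fit is close to the signal and then threshold its increments. They therefore need the levels to be estimable.

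This paper shows that the group fused lasso nevertheless reaches the detection threshold, up to a logarithmic factor. Our starting point is the element-wise analysis of Zhang \cite{Zhang}. We prove the multivariate bound conjectured there, in a stronger form in which the extra error near a change point does not grow with $p$. We then show that in high dimension the errors inside the segments have a nearly deterministic length, and that distant errors are nearly orthogonal. Their contribution to Zhang's screening statistic can thus be subtracted.

Both proofs write the estimator as a linear smoother with data-dependent weights, and control the noise uniformly over the weights. The first result also needs a decoupling argument. The second needs a rigidity property of the optimality conditions.

Section 2 gives the model and reviews earlier work. Section 3 contains the bound for arbitrary dimension, and Section 4 contains the exact error and the detection results.

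\section{Mathematical Background and Context}
\subsection{Background}
We observe
\[
\by_i=\bx_i+\beps_i\in\reals^p,\qquad 1\le i\le n,
\]
where $n\ge2$ and the $\beps_i$ are independent $N(\mathbf 0,\sigma^2\mathbf I_p)$. The signal is constant on the segments $(\tau_{k-1},\tau_k]$, where $0=\tau_0<\dots<\tau_K=n$, and its set of change points is $\calS=\{\tau_1,\dots,\tau_{K-1}\}$. The group fused lasso is
\begin{equation}\label{eq:gfl}
\hat\bx=\argmin_{\ba_1,\dots,\ba_n\in\reals^p}\ \frac12\sum_{i=1}^n\|\by_i-\ba_i\|^2+\lambda\sum_{t=1}^{n-1}\|\ba_{t+1}-\ba_t\|,
\end{equation}
and its element-wise error is $\be_i=\hat\bx_i-\bx_i$. Our $\lambda$ is half of the one in \cite{Zhang}. Put
\[
m_k=\tau_k-\tau_{k-1},\qquad W=\min_k m_k,\qquad H_k=\|\bx_{\tau_k+1}-\bx_{\tau_k}\|,\qquad H=\min_kH_k.
\]
Let $k(i)$ be the index of the segment containing $i$. Let $d_i=\min_{\tau\in\calS}\max(i-\tau,\tau+1-i)$ be the distance from $i$ to the change points, with $d_i=\infty$ if $K=1$. The Hausdorff distance is denoted by $d_H$. For an interval $I$ we write $\beps(I)=\sum_{i\in I}\beps_i$. We fix $\delta\in(0,1)$ and set
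\[
\ell=\log(2n/\delta).
\]
The letter $C$ and the symbols $O(\cdot)$, $\lesssim$, $\asymp$ involve absolute constants only.

\subsection{Existing theoretical results}\label{sec:existing}
Let $M$ satisfy $\|\beps(I)\|\le M\sqrt{|I|}$ for all intervals $I$. With high probability one can take $M\asymp\sigma\sqrt{p+\ell}$. For $p=1$, Zhang \cite{Zhang} proved
\begin{equation}\label{eq:old1}
\|\be_i\|\lesssim \frac{M}{\sqrt{d_i}}+\frac{M^2}{\lambda}+\frac{\lambda}{m_{k(i)}}.
\end{equation}
Later work covers general losses \cite{ZC}, exact pointwise formulas \cite{Chatterjee,CG} and images \cite{Zhang2D}. It concerns real-valued signals, whose level sets are ordered.

For $p>1$ and a restricted range of $\lambda$, Zhang \cite[Theorem 4.1]{Zhang} obtained a bound with $\sqrt{M^3/\lambda}$ in place of $M^2/\lambda$, and conjectured that the order $1/\lambda$ is the true one. Screening based on that theorem needs $H\gtrsim MW^{-1/3}$ and has localization error of order $M^2/H^2$.\footnote{Corollary 4.3 of \cite{Zhang} is stated under $H\gtrsim MW^{-2/3}$. For large $W$ this is below the limit \eqref{eq:lower}, so we compare with what the theorem gives.} Even the conjectured bound \eqref{eq:old1} would need $H^2W\gtrsim\sigma^2p$, and would give a localization error proportional to $p$.

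Bleakley and Vert \cite{BV} proved consistency for a single change point as $p\to\infty$, and examined several change points experimentally. Consistency in regression and autoregression of fixed dimension is treated in \cite{CYZ,QS}.

For dense changes and $p\ge\log(n/W)$, the minimax detection threshold is $H^2W\asymp\sigma^2\sqrt{p\log(n/W)}$ \cite{PCV}; see \cite{EH,LGS} for a single change. We recall the standard argument for the lower bound. Let $N=\lfloor n/W\rfloor-2$. Give a uniformly chosen block $(jW,(j+1)W]$, $1\le j\le N$, a level with independent coordinates $\pm H/\sqrt p$. The $\chi^2$ divergence from pure noise is $(\cosh^p(WH^2/(\sigma^2p))-1)/N$. This is at most $N^{-1/2}$ when
\begin{equation}\label{eq:lower}
H^2W\le\sigma^2\sqrt{p\log N},
\end{equation}
so no method detects such changes when $N$ is large.

\section{Group fused lasso in arbitrary dimension}
\subsection{Main results}
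\begin{thm}\label{thm:any}
For every $p\ge1$ and $\lambda>0$, with probability at least $1-\delta$, for all $1\le i\le n$,
\begin{equation}\label{eq:any}
\|\hat\bx_i-\bx_i\|\le C\left(\sigma\sqrt{\frac{\ell}{d_i}}+\frac{\sigma^2(p+\ell)}{\lambda}+\frac{\lambda}{m_{k(i)}}\right).
\end{equation}
\end{thm}
The second term settles the conjecture of \cite{Zhang}, and Theorem~\ref{thm:exact} will show that it is attained. The first term improves on \eqref{eq:old1} by the factor $\sqrt{(p+\ell)/\ell}$. Squaring and summing gives the following.

\begin{cor}
With probability at least $1-\delta$,
\[
\sum_{i=1}^n\|\hat\bx_i-\bx_i\|^2\le C\left(\sigma^2\ell\sum_{k=1}^K\log(em_k)+\frac{n\sigma^4(p+\ell)^2}{\lambda^2}+\lambda^2\sum_{k=1}^K\frac1{m_k}\right).
\]
\end{cor}

When the levels can be estimated, the screening rule of \cite{Zhang} has the same localization guarantee in $\reals^p$ as in $\reals$.

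\begin{cor}\label{cor:strong}
Let $C_1$ be a large absolute constant, $K\ge2$, and $H^2W\ge4C_1\sigma^2(p+\ell)$. Take $\lambda=\sigma\sqrt{(p+\ell)W}$, $b=\lceil C_1\sigma^2\ell/H^2\rceil$ and
\[
\hat\calS=\{b\le t\le n-b:\ \|\hat\bx_{t+b}-\hat\bx_{t-b+1}\|>H/2\}.
\]
With probability at least $1-\delta$, we have $d_H(\hat\calS,\calS)\le2b-2\le2C_1\sigma^2\ell/H^2$. In particular, $\hat\calS=\calS$ if $H^2\ge C_1\sigma^2\ell$.
\end{cor}
\begin{proof}
By \eqref{eq:any}, $\|\be_i\|\le H/5$ whenever $d_i\ge b$. The assumption gives $2b\le W+1$. If $t\in\calS$, then $t+b$ and $t-b+1$ lie in adjacent segments and both have $d_i\ge b$, so $t\in\hat\calS$. If $t$ is at distance at least $2b-1$ from $\calS$, they lie in the same segment and again have $d_i\ge b$, so $t\notin\hat\calS$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:any}}
By scaling we take $\sigma=1$ in all remaining proofs. Define
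\[
\bz_t=\sum_{i\le t}(\hat\bx_i-\by_i),\qquad w_t=\|\hat\bx_{t+1}-\hat\bx_t\|/\lambda,
\]
and call $t$ a \emph{knot} if $w_t>0$. The optimality conditions of \eqref{eq:gfl} say that $\bz_0=\bz_n=\mathbf 0$ and that $\bz_t$ is a subgradient of $\lambda\|\cdot\|$ at $\hat\bx_{t+1}-\hat\bx_t$. Hence $\|\bz_t\|\le\lambda$, with equality at the knots, and
\begin{equation}\label{eq:kkt}
\bz_{t+1}-2\bz_t+\bz_{t-1}=w_t\bz_t-(\by_{t+1}-\by_t).
\end{equation}
This tridiagonal system is familiar from algorithms for \eqref{eq:gfl} \cite{WSK}. We solve it with the classical product formula for the Green function of a Jacobi matrix \cite{Teschl}.

Take any window of consecutive indices and relabel it $1,\dots,m$. Then $\bz_0$ and $\bz_m$ denote the values at its two ends, and need not vanish. Let $\phi$ and $\psi$ solve $f_{t+1}-2f_t+f_{t-1}=w_tf_t$ for $0<t<m$, with
\[
\phi_0=0,\quad\phi_1=1,\qquad\psi_0=1,\quad\psi_m=0.
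\]
Both are nonnegative and convex. The slopes $\alpha_i=\phi_i-\phi_{i-1}$ are positive and nondecreasing, and the slopes $\beta_i=\psi_{i-1}-\psi_i$ are positive and nonincreasing. The Wronskian is constant, so
\begin{equation}\label{eq:wr}
\alpha_i\psi_i+\beta_i\phi_i=\alpha_i\psi_{i-1}+\beta_i\phi_{i-1}=1.
\end{equation}
Define
\[
S_{ij}=\alpha_{\min(i,j)}\beta_{\max(i,j)},\qquad s_i=S_{ii},\qquad g_t=\phi_t\psi_t.
\]
By \eqref{eq:wr}, row $i$ of $S$ is a unimodal probability vector with maximum $s_i$. Also $S_{i1}=\beta_i\le1/i$ and $S_{im}=\alpha_i/\phi_m$. Convexity gives $\phi_t/\phi_m\le t/m$ and $g_t\le t\alpha_t\psi_t\le t$.

\begin{lemma}\label{lem:rep}
For any window and any $\bmu\in\reals^p$,
\begin{align}
\bz_t&=\psi_t\bz_0+\frac{\phi_t}{\phi_m}\bz_m+\bzeta_t,\qquad
\bzeta_t=\phi_t\sum_{j>t}\beta_j(\by_j-\bmu)-\psi_t\sum_{j\le t}\alpha_j(\by_j-\bmu),\label{eq:repz}\\
\hat\bx_i-\bmu&=\sum_jS_{ij}(\by_j-\bmu)-S_{i1}\bz_0+S_{im}\bz_m.\label{eq:repx}
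\end{align}
\end{lemma}
\begin{proof}
Let $\ba_i=\sum_jS_{ij}(\by_j-\bmu)$. By \eqref{eq:wr}, $\bzeta_i-\bzeta_{i-1}=\ba_i-(\by_i-\bmu)$. Since $\alpha_{t+1}-\alpha_t=w_t\phi_t$ and $\beta_t-\beta_{t+1}=w_t\psi_t$, we have $\ba_{t+1}-\ba_t=w_t\bzeta_t$. So $\bzeta$ solves \eqref{eq:kkt} and vanishes at $0$ and $m$. The system \eqref{eq:kkt} with given end values has a unique solution, because $w\ge0$. This proves \eqref{eq:repz}, and \eqref{eq:repx} follows by taking differences.
\end{proof}

Unless stated otherwise, the window is a segment of the signal and $\bmu$ is its level, so that $\by_j-\bmu=\beps_j$. The deterministic part of the argument is the following.

\begin{thm}\label{thm:det}
Suppose $\|\beps(I)\|\le M\sqrt{|I|}$ for all intervals $I$. Then, in each segment,
\begin{equation}\label{eq:det1}
\|\be_i\|\le C\left(M^2/\lambda+\lambda S_{i1}+\lambda S_{im}\right).
\end{equation}
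Moreover, either $S_{i1}\le1/m$, or there is $t$ with $i\le t<m$ and
\begin{equation}\label{eq:det2}
\lambda^2S_{i1}\le\frac{4\lambda^2}{m}+8M^2+\frac4t\max_{0\le r<t}|\ip{\bz_0}{\beps((r,t])}|.
\end{equation}
\end{thm}

For a nonnegative unimodal sequence $\rho$, put $\beps(\rho)=\sum_j\rho_j\beps_j$ and $[\rho]=(\max_j\rho_j\cdot\sum_j\rho_j)^{1/2}$. The next lemma is uniform in $\rho$, so it applies to weights that depend on the data.

\begin{lemma}\label{lem:prob}
With probability at least $1-\delta/2$, for all nonnegative unimodal $\rho,\rho'$ and all $i,i'$,
\begin{align}
\Big|\ip{\beps(\rho)}{\beps(\rho')}-p\sum_j\rho_j\rho'_j\Big|&\le C(\sqrt{p\ell}+\ell)[\rho][\rho'],\label{eq:gram}\\
|\ip{\beps(\rho)}{\bx_i-\bx_{i'}}|&\le C\sqrt\ell\,[\rho]\,\|\bx_i-\bx_{i'}\|,\label{eq:dir}\\
\|\beps(\rho)\|&\le M[\rho],\qquad M=C\sqrt{p+\ell}.\label{eq:norm}
\end{align}
Each of these inequalities holds for all such sequences once it holds for indicators of intervals.
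\end{lemma}
\begin{proof}
The level sets $I_\theta=\{j:\rho_j>\theta\}$ are intervals, and $\rho=\int_0^{\max\rho}1_{I_\theta}\,d\theta$. By Cauchy--Schwarz, $\int\sqrt{|I_\theta|}\,d\theta\le[\rho]$. This proves the last statement.

For intervals $I,J$, polarization writes $\ip{\beps(I)}{\beps(J)}/\sqrt{|I||J|}$ as a difference of two $\chi^2_p$ variables with coefficients in $[0,1]$. So \eqref{eq:gram} follows from the bound $\Pr(|\chi^2_p-p|>2\sqrt{px}+2x)\le2e^{-x}$ \cite{LM} and a union bound over at most $n^4$ pairs. Taking $I=J$ gives \eqref{eq:norm}. The Gaussian tail bound and another union bound give \eqref{eq:dir}.
\end{proof}

Applying Cauchy--Schwarz in \eqref{eq:det2} already gives \eqref{eq:old1} for every $p$. To remove the dimension from its first term, we show that $\bz_0$ behaves almost like a vector independent of the nearby noise.

\begin{lemma}\label{lem:dec}
Fix $\lambda>0$. Outside an event of probability $\delta/4$, the following holds whenever \eqref{eq:norm} does. In every segment with $S_{11}\ge\max(2/m,M^2/\lambda^2)$, for all $0\le r<t<m$,
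\[
|\ip{\bz_0}{\beps((r,t])}|\le C\left(\lambda\sqrt{\ell t}+M^2t+\lambda^2t/m\right).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
Work on the events of Lemma~\ref{lem:prob}, of Lemma~\ref{lem:dec}, and of Lemma~\ref{lem:dec} for the reversed sequence. We claim that
\[
\lambda S_{i1}\le C\left(\sqrt{\ell/i}+M^2/\lambda+\lambda/m\right).
\]
This is immediate if $S_{i1}<\max(2/m,M^2/\lambda^2)$. Otherwise Lemma~\ref{lem:dec} applies, because $S_{11}\ge S_{i1}$, and the claim follows from \eqref{eq:det2} and $t\ge i$. In the first segment $\bz_0=\mathbf 0$, so the term $\sqrt{\ell/i}$ is absent there. Reversing the sequence gives the corresponding bound on $S_{im}$. Now apply \eqref{eq:det1}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:det}}
Write $\bzeta_t=\bzeta_t^+-\bzeta_t^-$ for the two sums in \eqref{eq:repz}. Each has monotone weights with total $g_t$. Their largest weights are $\phi_t\beta_{t+1}$ and $\psi_t\alpha_t$, and
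\begin{equation}\label{eq:peak}
\phi_t\beta_{t+1}+\psi_t\alpha_t=1-w_tg_t\le1.
\end{equation}
So \eqref{eq:norm} gives $\|\bzeta_t\|\le M\sqrt{2g_t}$.

Let $t$ be the first knot in $[i,m)$, or $t=m$ if there is none. Then $\alpha_t=\alpha_i$ and $\beta_t=\beta_i$, so $\alpha_i\psi_t+\beta_i\phi_t=1$. In particular $g_t\le1/(4s_i)$. There are three cases.

Case 1: $\psi_t\ge1/4$. Then $\alpha_i\le4$, so $s_i\le4S_{i1}$.

Case 2: $\phi_t/\phi_m\ge1/4$. Then $\beta_i\le4/\phi_m$, so $s_i\le4S_{im}$.

Case 3: neither holds. Then $t<m$ is a knot, and \eqref{eq:repz} gives $\lambda\le\lambda/2+M\sqrt{2g_t}$. So $s_i\le2M^2/\lambda^2$.

By \eqref{eq:repx} and \eqref{eq:norm},
\begin{equation}\label{eq:basic}
\|\be_i\|\le M\sqrt{s_i}+\lambda S_{i1}+\lambda S_{im}.
\end{equation}
Since $2M\sqrt{s_i}\le M^2/\lambda+\lambda s_i$, this proves \eqref{eq:det1}.

If $t=m$, then $S_{i1}=\beta_m\le1/m$. If $t<m$, then $\|\psi_t\bz_0+\bzeta_t\|\ge\lambda(1-t/m)$ by \eqref{eq:repz}. Square this, and use $\psi_t^2\le\psi_t\le1-t\beta_i$ and $g_t\le t$:
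\[
\lambda^2t\beta_i\le2\lambda^2t/m+2M^2t+2\psi_t\ip{\bz_0}{\bzeta_t^+-\bzeta_t^-}.
\]
We have $\psi_t\|\bzeta_t^+\|\le Mg_t\sqrt{\beta_i}\le Mt\sqrt{\beta_i}$. So the term with $\bzeta_t^+$ is at most $\lambda^2t\beta_i/2+2M^2t$. The vector $\bzeta_t^-$ is a nonnegative combination of the $\beps((r,t])$, $0\le r<t$, with total weight $\psi_t\alpha_t\le1$. Rearranging gives \eqref{eq:det2}.\qed

\subsection{Proof of Lemma~\ref{lem:dec}}
In the first segment $\bz_0=\mathbf 0$, so consider a later one. We keep its local labels. The earlier observations then have indices $j\le0$, and the last observation of the whole sequence has an index $N\ge m$.

\emph{Step 1: the event.} Define
\[
f(\be)=\min_{(\ba_j)_{j\le0}}\ \frac12\sum_{j\le0}\|\by_j-\ba_j\|^2+\lambda\sum_{j<0}\|\ba_{j+1}-\ba_j\|+\lambda\|\bmu+\be-\ba_0\|.
\]
This function is convex and $\lambda$-Lipschitz, and it depends only on the earlier observations. By the optimality conditions, $(\mathbf 0,\bz_0)$ is a subgradient of the minimized expression at $((\hat\bx_j)_{j\le0},\be_1)$. Hence $\bz_0\in\partial f(\be_1)$.

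For $\kappa>0$, let $R_\kappa$ be the proximal map of $f^*/\kappa$, where $f^*$ is the convex conjugate. Thus $\bz=R_\kappa(\ba)$ if and only if $\bz\in\partial f(\kappa(\ba-\bz))$. The map $R_\kappa$ is $1$-Lipschitz and has norm at most $\lambda$ everywhere. Monotonicity of $\partial f$ gives
\begin{equation}\label{eq:kappa}
\|R_\kappa(\ba)-R_{\kappa'}(\ba)\|\le|\kappa/\kappa'-1|\,\|\ba-R_\kappa(\ba)\|.
\end{equation}

Fix $r<t$. For $t<j\le N$ let $\bY_j=\sum_{t<i\le j}(\by_i-\bmu)$. Let $\mathcal K$ be the convex hull of the vectors $\pm8\lambda\bY_j/\|\bY_j\|$. The standard Gaussian vector $\bxi=\beps((r,t])/\sqrt{t-r}$ is independent of $f$ and $\mathcal K$. Conditionally on these, the Sudakov--Fernique inequality \cite{Vershynin} gives
\[
\mathbb E\sup_{\ba\in\mathcal K}\ip{\bxi}{R_{\kappa'}(\ba)}\le\mathbb E\sup_{\ba\in\mathcal K}\ip{\bxi}{\ba}\le8\lambda\sqrt{2\log(2n)}.
\]
The supremum on the left is a $\lambda$-Lipschitz function of $\bxi$. Apply Gaussian concentration to it and to its version for $-\bxi$. Take a union bound over the segments, over $r,t$, and over $\kappa'\in\{1/n^2,2/n^2,\dots,1\}$. Outside an event of probability $\delta/4$, in all these cases,
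\begin{equation}\label{eq:SF}
\sup_{\ba\in\mathcal K}|\ip{\beps((r,t])}{R_{\kappa'}(\ba)}|\le C\lambda\sqrt{\ell t}.
\end{equation}

\emph{Step 2: $\bz_0$ is close to $R_{\kappa'}(\mathcal K)$.} Apply Lemma~\ref{lem:rep} to the window $1,\dots,N$, marking its quantities with a tilde. Let $\kappa=\tilde\beta_1\in[1/n,1]$. Since $\bz_N=\mathbf 0$, equation \eqref{eq:repx} at $i=1$ reads
\[
\bz_0+\be_1/\kappa=\ba,\qquad\text{where}\quad\ba=\sum_{j=1}^N(\tilde\beta_j/\kappa)(\by_j-\bmu).
\]
Hence $\bz_0=R_\kappa(\ba)$. On $[0,m]$ we have $\tilde\psi=\psi+\tilde\psi_m\phi/\phi_m$, so $\kappa\ge\beta_1-1/m\ge\beta_1/2$. By \eqref{eq:basic} and the hypothesis on $S_{11}=\beta_1$,
\[
\|\be_1\|\le M\sqrt{\beta_1}+\lambda\beta_1+\lambda/m\le5\lambda\kappa.
\]

Split $\ba=\ba'+\ba''$ into the terms with $j\le t$ and those with $j>t$. By \eqref{eq:norm}, $\|\ba'\|\le M\sqrt t$. With $\tilde\beta_{N+1}=0$, summation by parts gives $\kappa\ba''=\sum_{j>t}(\tilde\beta_j-\tilde\beta_{j+1})\bY_j$. Also
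\[
\|\bY_j\|\le2\lambda+\sum_{t<i\le j}\|\hat\bx_i-\bmu\|,\qquad \|\hat\bx_i-\bmu\|\le\|\be_1\|+\lambda\sum_{1\le l<i}w_l.
\]
Since $\sum_{l=1}^{N-1}w_l\tilde\psi_l=\tilde\beta_1-\tilde\beta_N\le\kappa$, we obtain
\[
\sum_{j>t}(\tilde\beta_j-\tilde\beta_{j+1})\|\bY_j\|\le2\lambda\kappa+\|\be_1\|+\lambda\sum_{l=1}^{N-1}w_l\tilde\psi_l\le8\lambda\kappa.
\]
Thus $\ba''\in\mathcal K$. Round $\kappa$ up to a grid point $\kappa'$. By \eqref{eq:kappa},
\[
\|\bz_0-R_{\kappa'}(\ba'')\|\le5\lambda/n+M\sqrt t.
\]
The lemma follows from this, \eqref{eq:SF}, $\|\beps((r,t])\|\le M\sqrt t$, and $2M\lambda/n\le M^2+\lambda^2/m$.\qed

\subsection{Discussion}
Formula \eqref{eq:repx} explains why the first term of \eqref{eq:any} is free of $p$. The data before a change point act on the next segment through the single vector $\bz_0$, and the extra error is driven by the noise in that one direction.

The proof also covers noise with covariance $\Sigma$. Of Lemma~\ref{lem:prob} it uses only \eqref{eq:norm}, which then holds with $M^2=C(\operatorname{tr}\Sigma+\|\Sigma\|\ell)$. The bound \eqref{eq:SF} acquires a factor $\|\Sigma\|^{1/2}$. So \eqref{eq:any} holds with $\sigma^2p$ replaced by $\operatorname{tr}\Sigma$ and $\sigma^2\ell$ replaced by $\|\Sigma\|\ell$.

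\section{Group fused lasso in high dimension}
For $\lambda>0$, define $h$, $\bar s\in(0,1)$ and $\nu$ by
\begin{equation}\label{eq:nu}
h=\frac{\lambda^2}{\sigma^2p},\qquad(1-\bar s^2)^2=8h\bar s,\qquad\nu=\frac{\sigma^2p\,\bar s(1+\bar s^2)}2.
\end{equation}
The number $h$ plays the role of a bandwidth. For $h\ge1$ we have $\bar s\asymp1/h$ and
\[
\sqrt\nu=\frac{\sigma^2p}{4\lambda}\left(1+O(h^{-2})\right).
\]

\begin{thm}\label{thm:exact}
There is an absolute constant $C_0$ with the following property. Let $p\ge C_0\ell$ and $L=\log(p/\ell)$. With probability at least $1-\delta$, the statements below hold simultaneously for all $\lambda$ with $h\ge C_0$. Put $b=C_0hL$, and call $i$ \emph{interior} if $\min(d_i,i,n+1-i)\ge b$. For every interior $i$:
\begin{enumerate}
\item[(a)] $\big|\|\hat\bx_i-\bx_i\|^2-\nu\big|\le C\sigma^2\sqrt{p\ell}/h$;
\item[(b)] $|\ip{\be_i}{\be_j}|\le C\sigma^2\sqrt{p\ell}/h$ for every interior $j$ with $|i-j|\ge b$;
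\item[(c)] $|\ip{\be_i}{\bx_j-\bx_{j'}}|\le C\sigma\sqrt{\ell/h}\,\|\bx_j-\bx_{j'}\|$ for all $j,j'$;
\item[(d)] $|\ip{\be_i}{\beps(I)}|\le C\sigma^2\sqrt{p\ell}\,\big(|I|/h+\sqrt{|I|/h}\big)$ for every interval $I$ at distance at least $b$ from $i$.
\end{enumerate}
\end{thm}
Since $\nu\asymp\sigma^2p/h$, part (a) determines the error up to a factor $1+O(\sqrt{\ell/p})$. Nothing is assumed about the number or the sizes of the jumps. The event in the theorem is that of Lemma~\ref{lem:prob}.

This precision lets us keep the statistic of Corollary~\ref{cor:strong} and change only its threshold.

\begin{cor}\label{cor:detect}
Let $p\ge C_0\ell$, and let $C_2$ and then $C_3$ be large absolute constants. For each integer $b\ge C_0^2L$, compute $\hat\bx$ with $h=b/(C_0L)$ and $\lambda=\sigma\sqrt{ph}$, and set
\[
\hat\calS_b=\left\{2b\le t\le n-2b:\ \|\hat\bx_{t+b}-\hat\bx_{t-b+1}\|^2>2\nu+C_2\sigma^2\sqrt{p\ell}/h\right\}.
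\]
With probability at least $1-\delta$, for all such $b$:
\begin{enumerate}
\item[(i)] every point of $\hat\calS_b$ is within $2b-2$ of a change point;
\item[(ii)] $\tau_k\in\hat\calS_b$ whenever $\min(m_k,m_{k+1})\ge2b$ and $H_k^2\,b\ge C_3\sigma^2L\sqrt{p\ell}$.
\end{enumerate}
\end{cor}
\begin{proof}
Let $i=t-b+1$ and $j=t+b$. If both are interior, then parts (a)--(c) give
\[
\left|\|\hat\bx_j-\hat\bx_i\|^2-\|\bx_j-\bx_i\|^2-2\nu\right|\le C\sqrt{p\ell}/h+C\sqrt{\ell/h}\,\|\bx_j-\bx_i\|.
\]
If $t$ is at distance at least $2b-1$ from $\calS$, then both are interior and $\bx_i=\bx_j$. This proves (i). In (ii) both are interior, $\|\bx_j-\bx_i\|=H_k$, and $H_k^2h\ge(C_3/C_0)\sqrt{p\ell}\ge(C_3/C_0)\ell$. So the threshold is exceeded.
\end{proof}

Thus, for $W\gtrsim L$, all change points are detected once
\[
H^2W\gtrsim\sigma^2\sqrt{p\ell}\,\log(p/\ell).
\]
For fixed $\delta$ and, say, $W\le\sqrt n$, this exceeds the limit \eqref{eq:lower} only by a constant times $\log(p/\ell)$. At this signal strength, with $b\asymp W$, the estimation error $\sqrt\nu$ is larger than $H$ by a factor of order $(p/\ell)^{1/4}$.

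The locations can be refined by a local least squares step that uses two fitted values as the levels.

\begin{cor}\label{cor:local}
Let $p\ge C_0\ell$ and $b=\lfloor W/8\rfloor\ge C_0^2L$, and suppose $H^2b\ge C_3\sigma^2L\sqrt{p\ell}$. Split $\hat\calS_b$ into clusters at the gaps longer than $4b$. Pick any $t_k$ in the $k$th cluster, and let
\[
\hat\tau_k\in\argmin_{|t-t_k|\le2b}\ \sum_{l=t_k-2b+1}^{t}\|\by_l-\hat\bx_{t_k-3b}\|^2+\sum_{l=t+1}^{t_k+2b}\|\by_l-\hat\bx_{t_k+3b}\|^2.
\]
With probability at least $1-\delta$, there are exactly $K-1$ clusters, and for every $k$,
\[
|\hat\tau_k-\tau_k|\le C\ell\left(\frac{\sigma^2}{H_k^2}+\frac{\sigma^4pL}{H_k^4W}\right).
\]
\end{cor}
\begin{proof}
By Corollary~\ref{cor:detect} and $W\ge8b$, there is one cluster per change point, and $|t_k-\tau_k|\le2b-2$. So $i=t_k-3b$ and $j=t_k+3b$ are interior points of the two segments adjacent to $\tau_k$. Let $\bDelta=\bx_j-\bx_i$. For $t=\tau_k+r$ with $r>0$, let $I=(\tau_k,t]$. The criterion at $t$ minus its value at $\tau_k$ is
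\[
r\left(H_k^2-2\ip{\bDelta}{\be_i}+\|\be_i\|^2-\|\be_j\|^2\right)+2\ip{\beps(I)}{\bDelta-\be_i+\be_j}.
\]
By (a), (c), (d) and \eqref{eq:dir}, this is at least $rH_k^2/2-C\sqrt{r\ell}\,(H_k+\sqrt{p/h})$ if $C_3$ is large. It is positive for $r>C\ell(H_k^{-2}+p/(hH_k^4))$, and $h\asymp W/L$. The case $t<\tau_k$ is symmetric.
\end{proof}

Up to logarithms, the first term is the localization rate when the levels are known. The second is the rate that Wang and Shao \cite{WS} obtain for a single change point with a $U$-statistic.

\subsection{Proof of Theorem~\ref{thm:exact}}
Let $\eta=\sqrt{\ell/p}\le1$, so that the right side of \eqref{eq:gram} is at most $C\eta p[\rho][\rho']$. The main step is to show that the random smoother $S$ has an almost deterministic variance. The constant $C_0$ is chosen last, and no constant in the rest of this section depends on it.

\begin{thm}\label{thm:rigid}
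Assume \eqref{eq:gram}, $p\ge C_0\ell$ and $h\ge C_0$. In each segment,
\begin{equation}\label{eq:decayS}
S_{ij}\le C|i-j|^{-1}e^{-|i-j|/(80h)}\qquad(i\ne j).
\end{equation}
If $\min(i,m+1-i)\ge C_0hL$, then $s_i\le1/(2h)$ and
\begin{equation}\label{eq:var}
u_i:=\sum_jS_{ij}^2=\frac{\bar s(1+\bar s^2)}2+O(\eta/h).
\end{equation}
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Work on the event of Lemma~\ref{lem:prob}, which does not involve $\lambda$. Let $\rho^i$ be row $i$ of the matrix $S$ of the segment containing $i$, extended by zero. By \eqref{eq:decayS}, $\rho^i_l\le C\eta/h$ whenever $|l-i|\ge b/2$. For interior $i$, equation \eqref{eq:repx} and Theorem~\ref{thm:rigid} therefore give
\[
\|\be_i-\beps(\rho^i)\|\le C\lambda\eta/h=C\sqrt{\ell/h},\qquad[\rho^i]\le h^{-1/2},\qquad\|\beps(\rho^i)\|\le C\sqrt{p/h}.
\]
Replacing $\be_i$ by $\beps(\rho^i)$ thus changes each quantity in (a)--(d) by at most a constant times its claimed bound. After this replacement, (a) follows from \eqref{eq:gram} and \eqref{eq:var}, and (c) follows from \eqref{eq:dir}. Part (d) follows from \eqref{eq:gram} and $\sum_{l\in I}\rho^i_l\le C|I|\eta/h$. For (b), each $l$ is at distance at least $b/2$ from $i$ or from $j$. Hence $\sum_l\rho^i_l\rho^j_l\le C\eta/h$, and \eqref{eq:gram} applies again.
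\end{proof}

\subsection{Proof of Theorem~\ref{thm:rigid}}
We first show that $\phi$ and $\psi$ decay on the scale $h$. We then show that the constraint $\|\bz_t\|\le\lambda$ forces a certain variance to be nearly constant in $t$. Finally, a maximum principle shows that this determines $g_t$ and $u_i$.

\begin{lemma}\label{lem:decay}
Let $D=\lceil25h\rceil$. If $D\le t\le m-D$, there is a knot in $(t-D,t+D)$. For $0\le r\le t\le m$,
\begin{equation}\label{eq:decay}
\psi_t\le2e^{-(t-r)/(40h)}\psi_r,\qquad\phi_r\le2e^{-(t-r)/(40h)}\phi_t,\qquad g_t\le52h.
\end{equation}
Moreover, \eqref{eq:decayS} holds.
\end{lemma}
\begin{proof}
Let $D\le t\le m-D$ and $T_l=(D-|l-t|)_+$. Summing \eqref{eq:kkt} against $T$ gives
\[
\bz_{t+D}-2\bz_t+\bz_{t-D}=\sum_lT_lw_l\bz_l-\big(\beps((t,t+D])-\beps((t-D,t])\big).
\]
By \eqref{eq:gram}, the noise term has squared norm at least $(2-C\eta)pD\ge25\lambda^2$. Hence $\sum_lT_lw_l\ge1$, which proves the first claim. It also gives
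\[
\psi_{t-D}-2\psi_t+\psi_{t+D}=\sum_lT_lw_l\psi_l\ge\psi_{t+D},
\]
so $\psi_t\le\psi_{t-D}/2$. For $t\ge D$ with $t>m-D$, the same inequality follows from convexity and $\psi_m=0$. Since $D\le26h$, iteration gives the bound on $\psi$. The bound on $\phi$ is symmetric.

Halving and convexity imply $\psi_t\le2D\beta_{t+1}$ for $t<m$, so $g_t\le2D$ by \eqref{eq:wr}. For $i<j$, take $r=\lfloor(i+j)/2\rfloor$. Then $\alpha_i\le1/\psi_i$ and $\beta_j\le\psi_r/(j-r)$, and \eqref{eq:decayS} follows.
\end{proof}

Let $a\in(0,1/40]$ be an absolute constant, fixed at \eqref{eq:avg} below, and define
\[
\eta_t=\eta+e^{-a\min(t,m-t)/h},\qquad v_t=\psi_t^2\sum_{j\le t}\alpha_j^2+\phi_t^2\sum_{j>t}\beta_j^2.
\]
Then $\eta_r\le e^{a|r-t|/h}\eta_t$, and $v_t\le g_t$ by \eqref{eq:peak}. The number $v_t$ is the variance that a coordinate of $\bzeta_t$ would have if $w$ were fixed in advance.

\begin{lemma}\label{lem:flat}
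For all $t$, $|v_t-h|\le Ch\eta_t$. There is an absolute constant $c_0>0$ such that, if $\eta_t\le c_0$, then
\[
g_r\ge v_r\ge h/2\ \text{ and }\ s_r\le1/(2h)\quad\text{for }|r-t|\le h+2,\qquad|v_t-v_{t-1}|\le C\sqrt{\eta_t}.
\]
\end{lemma}
\begin{proof}
Hold $w$ fixed, and let $\zeta_t$ be defined like $\bzeta_t$ from independent scalar $N(0,1)$ variables $\xi_j$. The proof of Lemma~\ref{lem:rep} shows that $\zeta_i-\zeta_{i-1}$ has variance $1-2s_i+u_i$, and that the second difference of $\zeta$ at $t$ is $w_t\zeta_t-(\xi_{t+1}-\xi_t)$. By \eqref{eq:peak}, $\mathbb E\,\zeta_t(\xi_{t+1}-\xi_t)=1-w_tg_t$. Therefore
\begin{equation}\label{eq:second}
v_{t+1}-2v_t+v_{t-1}=2w_t(v_t+g_t)-(2s_t-u_t)-(2s_{t+1}-u_{t+1}).
\end{equation}
As $0\le u_i\le s_i$, the sequence $v$ is concave between consecutive knots.

By \eqref{eq:repz} and \eqref{eq:decay}, $\|\bz_t-\bzeta_t\|\le4\lambda\eta_t$. By \eqref{eq:gram} and \eqref{eq:peak}, $|\|\bzeta_t\|^2-pv_t|\le C\eta pg_t$. Since $\lambda^2=ph$, we get $v_t\le h+Ch\eta_t$ everywhere, and $v_t\ge h-Ch\eta_t$ at the knots. If $2D\le t\le m-2D$, there is a knot within $2D$ on each side of $t$, so concavity extends the lower bound to $t$. For the other $t$, $\eta_t$ is bounded below and the lower bound is trivial. This proves the first claim.

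For small $c_0$, the indices $r$ in the second claim lie in $(0,m)$ and have $v_r\ge h/2$. By \eqref{eq:wr}, $s_r\le1/(4g_r)\le1/(2h)$. So the second differences \eqref{eq:second} are at least $-2/h$ for $|r-t|\le h+1$. With $l=\lceil h\sqrt{\eta_t}\rceil$, this gives
\[
l(v_t-v_{t-1})-l(l-1)/h\le v_{t-1+l}-v_{t-1}\le Ch\eta_t.
\]
Hence $v_t-v_{t-1}\le C\sqrt{\eta_t}$. Comparing $v_t$ with $v_{t-l}$ bounds $v_{t-1}-v_t$ in the same way.
\end{proof}

Call $t$ \emph{good} if $\eta_t\le c_0$. At an index that is not good, every bounded quantity is $O(\eta_t)$.

\paragraph{An averaging identity.} Let $q_i=g_i-g_{i-1}=\alpha_i\psi_i-\beta_i\phi_{i-1}$. By \eqref{eq:wr},
\begin{equation}\label{eq:four}
\begin{aligned}
2\alpha_i\psi_{i-1}&=1+q_i+s_i,&\qquad2\alpha_i\psi_i&=1+q_i-s_i,\\
2\beta_i\phi_i&=1-q_i+s_i,&2\beta_i\phi_{i-1}&=1-q_i-s_i.
\end{aligned}
\end{equation}
In particular $|q_i|\le1$. Multiplying these identities in pairs gives
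\begin{equation}\label{eq:quad}
s_i^2+2s_i(g_i+g_{i-1})=1-q_i^2.
\end{equation}
Let $\omega_t=\phi_t/\psi_t$, with $1/\omega_m=0$. For $0<t<m$ define
\[
P_t=\frac1{\omega_t}\sum_{j\le t}\alpha_j^2,\qquad Q_t=\omega_t\sum_{j>t}\beta_j^2,\qquad
\pi_{tj}=\begin{cases}(\omega_j-\omega_{j-1})/\omega_t,&j\le t,\\ \omega_t(1/\omega_{j-1}-1/\omega_j),&j>t.\end{cases}
\]
Then $P_t+Q_t=v_t/g_t$, and $\pi_{t\cdot}$ is a probability vector on each of the sides $\{j\le t\}$ and $\{j>t\}$. By \eqref{eq:wr}, $\omega_j-\omega_{j-1}=1/(\psi_j\psi_{j-1})$ and $1/\omega_{j-1}-1/\omega_j=1/(\phi_j\phi_{j-1})$. So \eqref{eq:four} yields
\begin{equation}\label{eq:PQ}
P_t=\sum_{j\le t}\pi_{tj}\frac{(1+q_j)^2-s_j^2}4,\qquad Q_t=\sum_{j>t}\pi_{tj}\frac{(1-q_j)^2-s_j^2}4.
\end{equation}
The tail sums of $\pi_{t\cdot}$ are ratios of values of $\omega$. By \eqref{eq:decay}, they decay exponentially in $|j-t|/h$, with absolute constants. We can therefore fix $a$ so small that, on each side,
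\begin{equation}\label{eq:avg}
\sum_j\pi_{tj}e^{a(|j-t|+1)/h}\le1.001.
\end{equation}

Let $\bar g=(1-\bar s^2)/(4\bar s)$. By \eqref{eq:nu}, $h/\bar g=(1-\bar s^2)/2$, so $2h\le\bar g\le3h$.

\begin{lemma}\label{lem:max}
For every good $t$,
\[
q_t^2=O(\eta_t),\quad g_t=\bar g+O(h\eta_t),\quad s_t=\bar s+O(\eta_t/h),\quad P_t,Q_t=\bar s\bar g+O(\eta_t).
\]
\end{lemma}
\begin{proof}
Define $F$ on $[0,52h]$ by $F(\bar g)=0$ and
\[
F'(g)=\left(\tfrac12+\sqrt{\tfrac14+\max(g,h/2)^2}\right)^{-1}.
\]
Then $F'\asymp1/h$, and $F'$ is $(4/h^2)$-Lipschitz. Write $F_t=F(g_t)$ and put
\[
A=\max_{1\le j\le m}\frac{|q_j|}{\sqrt{\eta_j}},\qquad B=\max_{0\le t\le m}\frac{|F_t|}{\eta_t},\qquad\Theta=1+\frac{A^2+B}{h^2}.
\]
We will show that $A^2+B\le C\Theta$.

Subtracting $\bar s^2+4\bar s\bar g=1$ from \eqref{eq:quad} gives
\[
(s_j-\bar s)(s_j+\bar s+2g_j+2g_{j-1})=-q_j^2-2\bar s(g_j+g_{j-1}-2\bar g).
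\]
Together with Lemma~\ref{lem:flat}, this implies
\begin{equation}\label{eq:s}
|s_j-\bar s|\le C(A^2+B)\eta_j/h\ \text{ for good }j,\qquad|s_j^2-\bar s^2|\le\min(1,C\Theta\eta_j)\ \text{ for all }j.
\end{equation}
Let $\gamma_j=\phi_{j-1}\psi_j\le\min(g_{j-1},g_j)$. By \eqref{eq:wr}, $\phi_j\psi_{j-1}=\gamma_j+1$. Hence $g_jg_{j-1}=\gamma_j(\gamma_j+1)$ and $\omega_{j-1}/\omega_j=\gamma_j/(\gamma_j+1)$.

\emph{Step 1: $A^2\le C\Theta$.} Let $i$ attain the maximum $A$. If $i$ is not good, then $A\le C$, so suppose it is good. By \eqref{eq:PQ},
\[
(\gamma_i+1)P_i-\gamma_iP_{i-1}=\frac{(1+q_i)^2-s_i^2}4,\qquad(\gamma_i+1)Q_{i-1}-\gamma_iQ_i=\frac{(1-q_i)^2-s_i^2}4.
\]
Their difference is $q_i=\gamma_i(v_i/g_i-v_{i-1}/g_{i-1})+P_i-Q_{i-1}$, which rearranges to
\begin{equation}\label{eq:q}
\left(1+\frac{v_i}{\gamma_i+1}\right)q_i=\frac{\gamma_i}{g_{i-1}}(v_i-v_{i-1})+P_i-Q_{i-1}.
\end{equation}
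Draw $j\le i$ from $\pi_{i\cdot}$ and, independently, $j'\ge i$ from $\pi_{i-1,\cdot}$. With $X=\max(|q_j|,|q_{j'}|)\le1$, both $(1+q_j)^2$ and $(1-q_{j'})^2$ lie in $[(1-X)^2,(1+X)^2]$. They therefore differ by at most $4X$. By \eqref{eq:PQ}, \eqref{eq:avg} and \eqref{eq:s},
\[
|P_i-Q_{i-1}|\le\mathbb EX+C\sqrt{\Theta\eta_i}\le\left(1.001^2A+C\sqrt\Theta\right)\sqrt{\eta_i}.
\]
In \eqref{eq:q} we have $v_i/(\gamma_i+1)\ge1/106$ and $|v_i-v_{i-1}|\le C\sqrt{\eta_i}$. So $(1+1/106)A\le1.001^2A+C\sqrt\Theta$, which gives $A\le C\sqrt\Theta$.

\emph{Step 2: $B\le C\Theta$.} For good $j$ we have $1/(\gamma_j+1)=F'(\sqrt{g_jg_{j-1}})$. The mean value theorem then gives $q_j=(\gamma_j+1)(F_j-F_{j-1})+O(q_j^2)$. For the other $j$, both $q_j$ and $(\gamma_j+1)(F_j-F_{j-1})$ are bounded. By Step 1, for all $j$,
\[
q_j=(\gamma_j+1)(F_j-F_{j-1})+O(\Theta\eta_j).
\]
For $j\le t$ we have $\pi_{tj}(\gamma_j+1)=\omega_j/\omega_t$. Summation by parts and \eqref{eq:avg} give
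\[
\sum_{j\le t}\pi_{tj}q_j=F_t-\sum_{j\le t}\pi_{tj}F_{j-1}+O(\Theta\eta_t).
\]
Insert this in \eqref{eq:PQ}, and bound the terms $q_j^2$ and $s_j^2-\bar s^2$ by Step 1 and \eqref{eq:s}. Treating the side $j>t$ in the same way, we obtain
\begin{equation}\label{eq:lin}
\begin{aligned}
P_t&=\frac{1-\bar s^2}4+\frac12\Big(F_t-\sum_{j\le t}\pi_{tj}F_{j-1}\Big)+O(\Theta\eta_t),\\
Q_t&=\frac{1-\bar s^2}4+\frac12\Big(F_t-\sum_{j>t}\pi_{tj}F_j\Big)+O(\Theta\eta_t).
\end{aligned}
\end{equation}
Let $t$ attain the maximum $B$. If $t$ is not good, then $B\le C$, so suppose it is good. By Lemma~\ref{lem:flat}, $P_t+Q_t=h/g_t+O(\eta_t)$. Since $F'(g)\le1/g$ and $g\le52h$, Cauchy's mean value theorem gives $h/g_t-h/\bar g=-\theta F_t$ for some $\theta\ge1/52$. Adding the two lines of \eqref{eq:lin} and using \eqref{eq:avg}, we find
\[
(1+1/52)B\le1.001B+C\Theta.
\]
Hence $B\le C\Theta$.

The two steps give $A^2+B\le C+C(A^2+B)/h^2$. For $h\ge C_0$ it follows that $A^2+B\le C$. The lemma now follows from \eqref{eq:s}, \eqref{eq:lin} and $(1-\bar s^2)/4=\bar s\bar g$.
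\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
The bound \eqref{eq:decayS} is part of Lemma~\ref{lem:decay}. Suppose $\min(i,m+1-i)\ge C_0hL$. For large $C_0$ we have $\eta_{i-1},\eta_i\le2\eta\le c_0$, so $s_i\le1/(2h)$ by Lemma~\ref{lem:flat}. By the definitions of $S$, $P$ and $Q$,
\[
u_i=s_i^2+(\beta_i\phi_{i-1})^2\frac{P_{i-1}}{g_{i-1}}+(\alpha_i\psi_i)^2\frac{Q_i}{g_i}.
\]
Both ratios equal $\bar s+O(\eta/h)$ by Lemma~\ref{lem:max}. By \eqref{eq:four}, their coefficients add up to $((1-s_i)^2+q_i^2)/2$. The terms linear in $q_i$, which could be as large as $\sqrt\eta$, have cancelled. Therefore
\[
u_i=\bar s^2+\frac{\bar s(1-\bar s)^2}2+O(\eta/h)=\frac{\bar s(1+\bar s^2)}2+O(\eta/h).\qedhere
\]
\end{proof}

\section{Conclusion}
The group fused lasso obeys the element-wise bound conjectured in \cite{Zhang}, with a term near the change points that is free of the dimension. In high dimension its error inside the segments is concentrated enough to be subtracted. Screening the fit then detects change points close to the minimax threshold, and a local least squares step refines their locations.

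Three questions remain. Our detection threshold has an extra factor $\log(p/\ell)$, and we do not know whether a rule based on two fitted values can avoid it. The rule uses $\sigma$ and assumes isotropic Gaussian noise, so a data-driven calibration would be useful. Finally, it would be interesting to know whether the rigidity in Lemma~\ref{lem:max} has an analogue on general graphs, where the Green function has no product form.

\end{document}
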